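# ESTIMATION OF A NONSMOOTH UNIMODAL DENSITY WHEN THE MODE IS AN UNKNOWN REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

Birgé showed that ignorance of the mode adds only $O(n^{-1/2})$ to the $\mathbb L^1$-risk of the Grenander estimator. We let the mode vary between $n$ independent observations according to a regression model of dimension $d$, in the linear or the Vapnik–Chervonenkis sense. We construct a randomized estimator of their densities whose average risk is at most that of the Grenander estimator based on the true errors and their true mode, plus $C(d/n)^{1/2}$. This holds for every design and every unimodal error density, and the bound is stable under misspecification. For linear models with i.i.d. errors, a polynomial-time version has remainder $C(d\log(2d)/n)^{1/2}$. In the balanced one-way layout, a risk of order $(d/n)^{1/2}$ is unavoidable. With groups of at least logarithmic size, this remains true up to a logarithmic factor if only the error density is wanted. The worst-case dimension at which the regression stops being negligible is therefore $n^{1/3}$, up to a logarithm.

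*Key words and phrases.* Unimodal densities, Grenander estimator, regression errors, oracle inequality, regression quantiles.

## 1. Introduction

The estimator of Grenander (1956) recovers a unimodal density with known mode without a smoothing parameter. Its $\mathbb L^1$-risk $R_n(f)$ is typically of order $n^{-1/3}$ and adjusts to the shape of $f$ [Groeneboom (1985), Birgé (1989)]. Birgé (1997) removed the need to know the mode, with an estimator of risk at most $R_n(f)+6n^{-1/2}$ for every unimodal $f$ and $n\ge5$.

Unimodality is a particularly natural assumption for errors, and errors are seldom observed. One observes instead

$$Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where $\mu$ belongs to a regression model. Each observation now has its own unknown mode. We ask how much this costs.

The question whether an error density can be estimated as well as if the errors were known goes back to Pinsker. Efromovich (2005) answered it for the integrated squared error under smoothness assumptions. Mammen (1996) studied the distribution of residuals in linear models of growing dimension, also for smooth densities. Without smoothness, $\mathbb L^1$-consistency was obtained by Devroye, Felber, Kohler and Krzyżak (2012), and for log-concave errors by Dümbgen, Samworth and Schuhmacher (2011).

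Nonasymptotic bounds are available from minimum distance methods [Yatracos (1985), Devroye and Lugosi (2001), Baraud, Halconruy and Maillard (2022)]. The $\rho$-estimators of Baraud, Birgé and Sart (2017) handle regression with nonsmooth errors in Hellinger loss. Such bounds describe the risk up to constant or logarithmic factors. They do not show that the risk of the oracle is attained, and the regression procedures come without a polynomial-time algorithm.

We prove that, for every design and every unimodal error density $f$, the densities of the $Y_i$ can be estimated with average risk at most

$$R_n(f)+C(d/n)^{1/2}. \tag{1.2}$$

The difficulty is that $f$ supplies no scale. It may have no moments, and it may have spikes of any width. An estimator of $\mu$ that is accurate in a fixed norm can therefore give residuals whose law is far from $f$.

Two observations overcome this. First, under unimodality, the $\mathbb L^1$-effect of an error in $\mu$ is bounded by a distance of Kolmogorov type (Lemma 2). This plays the part of Lemma 1 of Birgé (1997). Second, suppose that each residual is computed from earlier observations only, as for the recursive residuals of Brown, Durbin and Evans (1975). Then all but about $(dn)^{1/2}$ of them can be made to coincide with an exact i.i.d. sample. No part of the sample has to be set aside, and this is why the coefficient of $R_n(f)$ is one.

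The results are as follows.

1. The bound (1.2) extends to arbitrary independent observations with densities, at the cost of a multiple of their distance to the model (Theorem 1).
2. For linear models with i.i.d. errors, linear programming achieves (1.2) with $d\log(2d)$ in place of $d$, with no condition on the design (Theorem 2).
3. Lower bounds in the one-way layout locate the critical dimension at $n^{1/3}$, up to a logarithm if only the error density is wanted (Theorem 3).
4. For bounded unimodal error densities, arbitrary designs and regression functions of known Hölder smoothness $\alpha$ in $p$ variables, the critical smoothness is $\alpha=p$ (Corollaries 1 and 3).

Our estimator uses a random ordering of the observations, and we have not tried to make the constants small. We do not know whether the logarithms in Theorems 2 and 3 are necessary. Unless otherwise stated, $C$ and $c$ denote positive universal constants that may change from line to line.

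## 2. The estimator and its risk

A density $g$ is *unimodal* with mode $M$ if it is nondecreasing on $(-\infty,M)$ and nonincreasing on $(M,\infty)$. Its distribution function is denoted by $G$.

Let $z=(z_1,\dots,z_n)$ consist of distinct points, with empirical distribution function $F_z$. For $r$ different from the $z_i$, let $\tilde F_z^r$ be the greatest convex minorant of $F_z$ on $(-\infty,r]$ and its least concave majorant on $[r,\infty)$. Its derivative $\tilde f_z^r$ is the Grenander estimator with mode $r$. We put

$$R_n(g)=\mathbb E\|\tilde f_z^M-g\|_1,$$

where $z$ is an i.i.d. sample from $g$. If $g$ has several modes, any one of them may be used. Birgé (1989) proved that

$$R_n(g)\le2\sum_J\Big[\int_J|g-g_J|+1.24\Big(\frac1n\int_Jg\Big)^{1/2}\Big]$$

for every finite partition into intervals $J$ having $M$ as an endpoint. Here $g_J$ is the mean of $g$ on $J$, taken to be zero if $J$ is unbounded. Let $\varphi$ be the standard normal density. Intervals of length $n^{-1/3}$ give

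$$R_n(g)\le C(H)\,n^{-1/3}\quad\text{for all unimodal }g\le H\varphi. \tag{2.1}$$

*Birgé's estimator* is $\hat f_z=\tilde f_z^r$, where $r$ minimizes $\|\tilde F_z^r-F_z\|_\infty$ to within $1/n$. Theorem 1 of Birgé (1997), whose proof is deterministic, states that

$$\|\hat f_z-\tilde f_z^M\|_1\le 2/n+4\|F_z-G\|_\infty \tag{2.2}$$

for every unimodal $g$ whose mode $M$ is not one of the $z_i$.

**DEFINITION 1.** A *model of dimension at most $d$*, where $d\ge1$, is a Borel set $V\subset\mathbb R^n$ with the following properties. It contains $0$ and is stable under the addition of constant vectors. The sets $\{(i,y):y\le t_i\}$, $t\in V-V$, form a class of VC dimension at most $d$ in $\{1,\dots,n\}\times\mathbb R$.

A linear space of dimension $d$ containing the constants is such a model. Regression with an intercept and $s$ unspecified covariates out of $p$ has dimension at most $Cs\log(ep/s)$.

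For $\nu\in V$ and a density $g$, let $P_{\nu,g}$ be the law of $(i,\nu_i+\varepsilon)$, where $i$ is uniform on $\{1,\dots,n\}$ and $\varepsilon$ is independent with density $g$. For a nonempty $S\subset\{1,\dots,n\}$, let $P_S$ be the empirical distribution of the pairs $(i,Y_i)$, $i\in S$. Define

$$\Delta(P,P')=\sup_{t\in V-V,\ \nu\in V}\big|(P-P')\{(i,y):t_i\ge0,\ y\le\nu_i\}\big|.$$

Related criteria appear in Manski (1983) and in the regression depth of Rousseeuw and Hubert (1999).

**DEFINITION 2.** The *preliminary fit* $\hat\nu^S$ is the first component of a pair $(\nu,g)$ that minimizes $\Delta(P_S,P_{\nu,g})$ to within $1/n$, over $\nu\in V$ and all densities $g$.

The minimization can be restricted to a countable dense family, so the choice can be made measurably. The fit has $n$ coordinates but uses only the responses indexed by $S$.

**DEFINITION 3.** Draw a uniform permutation $\pi$ of $\{1,\dots,n\}$ and a uniform index $I$, independently of each other and of the data. Put $Z_1=Y_{\pi(1)}$. For $2\le r\le n$, let $m$ be the largest power of two smaller than $r$, let $S=\{\pi(1),\dots,\pi(m)\}$, and put

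$$Z_r=Y_{\pi(r)}-\hat\nu^S_{\pi(r)}+\hat\nu^S_I .$$

Let $\hat\nu$ be the fit based on all observations. The estimator of the error density and the estimator of the density of $Y_i$ are

$$\hat f=\hat f_Z,\qquad \hat f_i=\hat f(\cdot-\hat\nu_i+\hat\nu_I).$$

The intercept is not identifiable, and the index $I$ gives the successive fits a common origin.

**THEOREM 1.** *Let $Y_1,\dots,Y_n$ be independent with arbitrary densities $f_1,\dots,f_n$, and let $V$ be a model of dimension at most $d$. For any $\nu\in V$ and any unimodal density $g$, put*

$$e=\frac1n\sum_{i=1}^n\|f_i-g(\cdot-\nu_i)\|_1 .$$

*Then*

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\|\hat f_i-f_i\|_1\Big]\le R_n(g)+C\Big[e+\Big(\frac dn\Big)^{1/2}\Big]. \tag{2.3}$$

*Moreover, on an enlarged probability space there are variables $Z_1^*,\dots,Z_n^*$ which, given $I$, are i.i.d. with density $g(\cdot-\nu_I)$ and satisfy*

$$\mathbb E\,\#\{r:Z_r\ne Z_r^*\}\le C\big[ne+(dn)^{1/2}\big]. \tag{2.4}$$

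In (1.1) with $\mu\in V$ and i.i.d. errors of unimodal density $f$, we can take $e=0$, which gives (1.2). The natural loss for the error density alone is

$$\operatorname{dist}(\hat f,f)=\inf_b\|\hat f(\cdot-b)-f\|_1.$$

Whenever the errors are i.i.d. with density $f$, its expectation is at most the left side of (2.3).

**COROLLARY 1.** *Let $Y_i=u(x_i)+\varepsilon_i$, with arbitrary $x_i\in[0,1]^p$ and $u$ in the unit Hölder ball of known smoothness $\alpha$. Let the errors be i.i.d. with unimodal density $f\le H$. For a suitable choice of $V$,*

$$\mathbb E\Big[\frac1n\sum_i\|\hat f_i-f_i\|_1\Big]\le R_n(f)+C(\alpha,p,H)\,n^{-\alpha/(2\alpha+p)}.$$

*The remainder is $o(n^{-1/3})$ when $\alpha>p$.*

**PROOF.** Use piecewise polynomials of degree less than $\lceil\alpha\rceil$ on $K^p$ equal cubes. Their dimension is $O(K^p)$ and they approximate $u$ uniformly to within $O(K^{-\alpha})$. By Lemma 1 below, $\|f-f(\cdot-h)\|_1\le2H|h|$. Apply (2.3) with $K=\lceil n^{1/(2\alpha+p)}\rceil$. □

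We turn to the proof of Theorem 1. The concentration function of $g$ is

$$Q_g(h)=\sup_y\,[G(y+h)-G(y)],\qquad h\ge0.$$

It is nondecreasing and subadditive.

**LEMMA 1.** *If $g$ is unimodal with mode $M$, then for $h\ge0$*

$$\tfrac12\|g-g(\cdot-h)\|_1=Q_g(h)\le G(M+h)-G(M-h). \tag{2.5}$$

*If two samples $z,z'$ avoid $M$ and differ in $N$ coordinates, then*

$$\|\tilde f_z^M-\tilde f_{z'}^M\|_1\le 2N/n. \tag{2.6}$$

**PROOF.** The function $g-g(\cdot-h)$ is nonnegative to the left of $M$, nonincreasing on $(M,M+h)$ and nonpositive to the right of $M+h$. It thus changes sign once, which gives the equality. Moving an interval toward $M$ until it touches $M$ does not decrease its mass, which gives the inequality.

For (2.6), the Grenander estimator of a finite discrete measure $P$ equals

$$\inf_{M\le a<x}\ \sup_{b\ge x}\frac{P((a,b])}{b-a}$$

at almost every $x>M$, and similarly on the left. It is monotone in $P$ and its integral is the mass of $P$. Deleting the $N$ coordinates shows that both estimators dominate a common function of integral $1-N/n$. □

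We measure an error $t\in\mathbb R^n$ in the regression by

$$L_g(t)=\frac1{n^2}\sum_{i,k}Q_g(|t_i-t_k|).$$

Subadditivity gives

$$L_g(t)\le\frac2n\sum_iQ_g(|t_i-b|)\quad\text{for every real }b. \tag{2.7}$$

**LEMMA 2.** *Let $\nu,\nu'\in V$, let $g$ be unimodal and let $g'$ be any density. Then*

$$L_g(\nu'-\nu)\le24\,\Delta(P_{\nu,g},P_{\nu',g'}).$$

**PROOF.** Write $\Delta$ for the distance on the right and $G'$ for the distribution function of $g'$. Adding a constant to $\nu'$ and translating $g'$ in the opposite direction changes neither side. We may therefore assume that $0$ is a median of $t=\nu'-\nu$.

The sets $\{i:t_i\ge0\}$ and $\{i:t_i\le0\}$ each have at least $n/2$ elements. Denote averages over them by $\mathrm{Av}_+$ and $\mathrm{Av}_-$. Intersecting these sets with $\{y\le\nu_i'+b\}$ in the definition of $\Delta$ gives

$$|\mathrm{Av}_\pm G(b+t_i)-G'(b)|\le2\Delta\quad\text{for all }b.$$

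Since $\mathrm{Av}_-G(b+t_i)\le G(b)\le\mathrm{Av}_+G(b+t_i)$, we get $\|G-G'\|_\infty\le2\Delta$ and

$$\frac1n\sum_i|G(b+t_i)-G(b)|\le \mathrm{Av}_+G(b+t_i)-\mathrm{Av}_-G(b+t_i)\le4\Delta. \tag{2.8}$$

Unimodality has not yet been used, so (2.8) also holds with $(G',-t)$ in place of $(G,t)$. Consequently,

$$\frac1n\sum_i|G(b-t_i)-G(b)|\le8\Delta.$$

Add this to (2.8) and take $b=M$. By (2.5), $n^{-1}\sum_iQ_g(|t_i|)\le12\Delta$, and (2.7) finishes the proof. □

The next statement applies to any preliminary fits, and will be used again in Section 3.

**PROPOSITION 1.** *Let the observations and $\nu,g,e$ be as in Theorem 1. Let each $\hat\nu^S$ depend only on $S$ and $(Y_i)_{i\in S}$. Suppose that, for some $A\ge0$ and $B\ge1$,*

$$\mathbb E\,L_g(\hat\nu^S-\nu)\le A+Bm^{-1/2} \tag{2.9}$$

*whenever $S$ is a uniform subset of size $m$, $1\le m\le n$, independent of the data. Then the variables $Z_r^*$ can be constructed so that $N=\#\{r:Z_r\ne Z_r^*\}$ satisfies*

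$$\mathbb EN/n\le e/2+4A+8Bn^{-1/2}.$$

*The estimator of Definition 3 has average risk at most $R_n(g)+4e+26A+58Bn^{-1/2}$.*

**PROOF.** Put $g_I=g(\cdot-\nu_I)$, with distribution function $G_I$. We construct the $Z_r^*$ successively. Condition on $\pi$, $I$, the responses $Y_{\pi(1)},\dots,Y_{\pi(r-1)}$ and $Z_1^*,\dots,Z_{r-1}^*$. Using fresh independent randomness, couple $Z_r$ maximally with a variable $Z_r^*$ of conditional density $g_I$. This density depends on $I$ only, so the $Z_r^*$ are i.i.d. given $I$.

Let $r\ge2$, $i=\pi(r)$ and $t=\hat\nu^S-\nu$, with $S$ as in Definition 3. The conditional density of $Z_r$ is $f_i(\cdot+\hat\nu^S_i-\hat\nu^S_I)$. By (2.5), the conditional probability that $Z_r\ne Z_r^*$ is at most

$$\tfrac12\|f_i-g(\cdot-\nu_i)\|_1+Q_g(|t_i-t_I|).$$

The first terms sum to at most $ne/2$.

For the second term, condition only on $S$ and its responses. Then $i$ is uniform outside $S$, and $I$ is uniform and independent of $i$. The conditional expectation is therefore at most $nL_g(t)/(n-m)$. A given $m$ is used by $\min(m,n-m)$ values of $r$, which together contribute at most $2m(A+Bm^{-1/2})$. Summing over the powers of two below $n$ gives

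$$\mathbb EN\le1+ne/2+4nA+7Bn^{1/2},$$

which implies the first assertion.

The $Z_r$ have conditional densities, so they are almost surely distinct and different from $M+\nu_I$. Also $\|F_Z-F_{Z^*}\|_\infty\le N/n$. From (2.2) and (2.6),

$$\|\hat f-g_I\|_1\le\|\tilde f_{Z^*}^{M+\nu_I}-g_I\|_1+\frac{6N+2}n+4\|F_{Z^*}-G_I\|_\infty .$$

The first term has expectation exactly $R_n(g)$. The last has expectation at most $(8\pi/n)^{1/2}$, by Massart (1990). Finally, with $t=\hat\nu-\nu$,

$$\|\hat f_i-f_i\|_1\le\|\hat f-g_I\|_1+2Q_g(|t_i-t_I|)+\|f_i-g(\cdot-\nu_i)\|_1 .$$

Average over $i$, take expectations and use (2.9) with $m=n$. □

**PROOF OF THEOREM 1.** Let $\bar P$ be the law of $(i,Y_i)$ for a uniform index $i$. The sets defining $\Delta$ are intersections of members of two classes of VC dimension at most $d$. They therefore form a class of dimension at most $Cd$.

For $m$ independent variables and a class of VC dimension $D$, the expected uniform deviation of the empirical measure from its mean is at most $C(D/m)^{1/2}$. This follows from symmetrization and chaining [Devroye and Lugosi (2001), Chapters 3 and 4] and does not require identical distributions. By Hoeffding's comparison theorem, it also holds for sampling without replacement [van der Vaart and Wellner (1996), Proposition A.1.9]. Apply the first form to $P_{\{1,\dots,n\}}-\bar P$, and the second, given the data, to $P_S-P_{\{1,\dots,n\}}$. For uniform $S$ of size $m$ we obtain

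$$\mathbb E\,\Delta(P_S,\bar P)\le C(d/m)^{1/2}. \tag{2.10}$$

Since $\Delta(\bar P,P_{\nu,g})\le e/2$, the law selected in Definition 2 is within $2\Delta(P_S,\bar P)+e+1/n$ of $P_{\nu,g}$. Lemma 2 gives (2.9) with $A=24e$ and $B=Cd^{1/2}$. Proposition 1 applies. □

**REMARK.** The coupling (2.4) transfers the risk of any estimator that moves by at most $2/n$ in $\mathbb L^1$ when one observation changes. Kernel estimators with a nonnegative kernel have this property, and the resulting remainder does not depend on the chosen nonrandom bandwidth.

## 3. A polynomial-time algorithm for linear models

The minimization in Definition 2 is not convex. We now replace it in the case

$$V=\{(x_i^\top\beta)_{i\le n}:\beta\in\mathbb R^d\},$$

where the $x_i\in\mathbb R^d$ have first coordinate $1$ and are otherwise arbitrary. We assume (1.1) with $\mu\in V$ and i.i.d. errors.

The regression quantiles of Koenker and Bassett (1978) are most accurate at levels where the error law is concentrated. Since these levels are unknown, we seek a fit compatible with all of them. Points of high leverage are given smaller weights and are then treated again on their own.

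Regression under very weak assumptions on the errors has been studied by d'Orsi, Novikov and Steurer (2021), under a spreading condition on the design. Compton and Schramm (2026) study algorithms that adapt to an unknown error law. Diakonikolas, Park and Tzamos (2021) combine a rescaling of the design with absolute deviations.

Our weights come from the following lemma. Their existence, with a better constant, is Lemma 1 of Cohen et al. (2015). At the end of the section we give a terminating version of their procedure.

**LEMMA 3.** *For nonzero $x_1,\dots,x_m\in\mathbb R^d$ there are weights $w_i\in[0,1]$, at most $m/4$ of them different from $1$, such that the orthogonal projection $H$ onto $\{(w_ix_i^\top\beta)_i:\beta\in\mathbb R^d\}$ satisfies $\max_iH_{ii}\le32d/m$. For rational $x_i$ they can be computed in polynomial time.*

**The algorithm.** Put $S_0=\{1,\dots,n\}$ and $m_j=\lfloor n4^{-j}\rfloor$. Given $S_j$ of size $m_j\ge1$, compute the weights of Lemma 3 on $S_j$ and normalize them to a probability vector $p^j$. Choose $S_{j+1}\subset S_j$ of size $m_{j+1}$ containing all indices whose weight was not $1$. The sets $S_j\setminus S_{j+1}$ partition the observations, and

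$$p_i^j\ge1/m_j\quad\text{for }i\in S_j\setminus S_{j+1}. \tag{3.1}$$

For $s\in V$ and $\tau$ in the grid $\{1/n,\dots,(n-1)/n\}$, define

$$J_{j,\tau}(s)=\sum_{i\in S_j}p_i^j\big[(s_i-Y_i)^+-\tau s_i\big].$$

Choose a minimizer $s$ of $J_{0,\tau}$ and put $\hat q(\tau)=\sum_ip_i^0s_i$. This is a weighted form of the quantile function of Bassett and Koenker (1982). Adding the optimality inequalities at two levels shows that $\hat q$ is nondecreasing.

For a positive multiple $\delta$ of $1/n$, put $\delta_j=3^j\delta$. Let $\mathcal K(\delta)$ be the set of $\nu\in V$ such that

$$J_{j,\tau}(\nu+\hat q(\tau))\le\min_VJ_{j,\tau}+\delta_j\big[\hat q(\tau+\delta_j)-\hat q(\tau-\delta_j)\big] \tag{3.2}$$

for all $j$ and all grid points $\tau\in[2\delta_j,1-2\delta_j]$. These sets increase with $\delta$ and equal $V$ when $\delta>1/4$. In the spirit of Lepski (1990), take the smallest $\delta$ for which $\mathcal K(\delta)$ is nonempty. Choose $\hat\beta$ such that $\hat\mu=(x_i^\top\hat\beta)_i$ belongs to it.

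To obtain the preliminary fit for a subset $S$, run this algorithm on the observations in $S$ and put $\hat\nu_i^S=x_i^\top\hat\beta$ for all $i\le n$.

**THEOREM 2.** *In the linear model, let the errors be i.i.d. with an arbitrary density $f$. With these preliminary fits, the estimator of Definition 3 satisfies*

$$\mathbb E\Big[\frac1n\sum_i\|\hat f_i-f_i\|_1\Big]\le\inf_{g\ \mathrm{unimodal}}\big\{R_n(g)+17\|f-g\|_1\big\}+C\Big(\frac{d\log(2d)}n\Big)^{1/2}.$$

*On rational data its running time is polynomial in the length of the input.*

Write $\varepsilon_i=q(U_i)$, where $q$ is the quantile function of the errors and the $U_i$ are i.i.d. uniform on $(0,1)$. Put $\|t\|_{(j)}=\sum_{i\in S_j}p_i^j|t_i|$ and

$$\kappa_j=\sup_{0\le u\le1}\ \sup_{t\in V,\ \|t\|_{(j)}\le1}\Big|\sum_{i\in S_j}p_i^jt_i^+\big(\mathbf 1\{U_i\le u\}-u\big)\Big| .$$

For $d=1$, $\kappa_0$ is the Kolmogorov statistic. The following bound is of the kind used by Talagrand (1990) for subspaces of $\mathbb L^1$.

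**LEMMA 4.** $\mathbb E\kappa_j\le C(d\log(2d)/m_j)^{1/2}$.

**PROOF.** Let $W(u)$ be the inner supremum, and put $\lambda=32d/m_j$ and $r=\max(2,\log d)$. The processes $(\mathbf 1\{U_i\le u\}-u)/(1-u)$ are martingales, so $W(u)/(1-u)$ is a submartingale. Doob's inequality on $[0,1/2]$ and the symmetry $U_i\mapsto1-U_i$ give

$$\mathbb E\kappa_j\le8\big(\mathbb E\,W(1/2)^r\big)^{1/r}.$$

Now $W(1/2)=\frac12\sup_v|\sum_i\sigma_iv_i^+|$. Here the $\sigma_i$ are independent random signs, and $v$ ranges over the vectors with $Hv=v$ and $\sum|v_i|\le1$. By the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12],

$$\mathbb E\,W(1/2)^r\le\mathbb E\sup_v\Big|\sum_i\sigma_iv_i\Big|^r.$$

All entries of $H$ are at most $\lambda$ in absolute value, so $|v_i|\le\lambda$. By Jensen's inequality,

$$\Big|\sum_i\sigma_iv_i\Big|^r=\Big|\sum_iv_i(H\sigma)_i\Big|^r\le\lambda\sum_i|(H\sigma)_i|^r .$$

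Khintchine's inequality gives $\mathbb E|(H\sigma)_i|^r\le(rH_{ii})^{r/2}$. Since $H_{ii}\le\lambda$ and $\sum H_{ii}\le d$, we conclude that $\mathbb E\kappa_j\le8d^{1/r}(r\lambda)^{1/2}$. □

**PROPOSITION 2.** *With $\bar\mu=\sum_ip_i^0\mu_i$,*

$$\mathbb E\Big[\frac1n\sum_iQ_f(|\hat\mu_i-\mu_i+\bar\mu|)\Big]\le C\Big(\frac{d\log(2d)}n\Big)^{1/2}.$$

**PROOF.** Transferring $\bar\mu$ to the errors, we may assume that $\bar\mu=0$. Let $\gamma$ be the smallest positive multiple of $1/n$ such that $4\kappa_j\le3^j\gamma$ for all $j$. Since $m_j\ge n4^{-j}/2$ whenever $m_j\ge1$, Lemma 4 yields

$$\mathbb E\gamma\le\frac1n+4\sum_j3^{-j}\,\mathbb E\kappa_j\le C\Big(\frac{d\log(2d)}n\Big)^{1/2}. \tag{3.3}$$

The rest of the argument is deterministic. Fix $j$, put $\eta=3^j\gamma$ and drop the index $j$ from $p^j$ and the norm. Define

$$J_\tau(s)=\sum_ip_i\big[(s_i-\varepsilon_i)^+-\tau s_i\big].$$

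This differs from $J_{j,\tau}(\mu+s)$ by a quantity independent of $s$. Taking $t=1$ in the definition of $\kappa_j$ shows that

$$\Big|\sum_ip_i\mathbf 1\{U_i\le u\}-u\Big|\le\eta/4\quad\text{for all }u. \tag{3.4}$$

*Step 1: a lower bound for the criterion.* Let $\eta<\tau<1-\eta$, $a=q(\tau-\eta)$ and $b=q(\tau+\eta)$. Considering the three possible positions of $U_i$ relative to $\tau\pm\eta$, we find

$$(s_i-\varepsilon_i)^+\ge\big[(s_i-a)^++a-\varepsilon_i\big]\mathbf 1\{U_i\le\tau+\eta\}-(a-s_i)^+\mathbf 1\{U_i\le\tau-\eta\}.$$

Subtract $\tau s_i=\tau a+\tau(s_i-a)^+-\tau(a-s_i)^+$ and sum with weights $p_i$. The terms containing $(s_i-a)^+$ or $(a-s_i)^+$ add up to at least $(\eta-2\kappa_j)\|s-a\|$. The remaining terms add up to

$$J_\tau(b)-(b-a)\Big[\sum_ip_i\mathbf 1\{U_i\le\tau+\eta\}-\tau\Big].$$

By (3.4), for all $s\in V$,

$$J_\tau(s)\ge J_\tau(b)-2\eta(b-a)+\tfrac\eta2\|s-a\|. \tag{3.5}$$

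*Step 2: accuracy of $\hat q$.* Take $j=0$, so that $\eta=\gamma$. Let $s$ minimize $J_{\tau+2\gamma}$ and put $\bar s=\sum p_is_i$. The inequality $J_{\tau+2\gamma}(s)\le J_{\tau+2\gamma}(b)$ reads

$$J_\tau(s)-J_\tau(b)\le2\gamma(\bar s-b).$$

Together with (3.5), it gives $\bar s\ge a$. This is the first inequality in

$$q(\tau-3\gamma)\le\hat q(\tau)\le q(\tau+3\gamma),\qquad3\gamma<\tau<1-3\gamma. \tag{3.6}$$

The second follows on replacing $\varepsilon_i,U_i,\tau,s$ by $-\varepsilon_i,1-U_i,1-\tau,-s$. This leaves $\kappa_0$ unchanged, and Step 1 used only the monotonicity of $q$.

*Step 3: $\mu$ belongs to $\mathcal K(6\gamma)$.* Return to general $j$. Let $\tau\in[12\eta,1-12\eta]$ be a grid point and write $D_\tau(u)=q(\tau+u)-q(\tau-u)$. By (3.6),

$$D_\tau(3\eta)\le\hat q(\tau+6\eta)-\hat q(\tau-6\eta)\le D_\tau(9\eta). \tag{3.7}$$

Both $\hat q(\tau)$ and $b$ lie in $[q(\tau-3\eta),q(\tau+3\eta)]$. On this interval, (3.4) shows that the restriction of $J_\tau$ to constants is Lipschitz with constant $4\eta$. Using (3.5),

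$$J_\tau(\hat q(\tau))-\min_VJ_\tau\le4\eta D_\tau(3\eta)+2\eta D_\tau(\eta)\le6\eta D_\tau(3\eta).$$

By (3.7), $\mu$ satisfies (3.2) with $\delta=6\gamma$. Since the sets $\mathcal K(\delta)$ increase, $\hat\mu$ also belongs to $\mathcal K(6\gamma)$.

*Step 4: accuracy of $\hat\mu$.* Put $t=\hat\mu-\mu$ and $s=t+\hat q(\tau)$. By (3.2) and (3.7),

$$J_\tau(s)\le J_\tau(b)+6\eta D_\tau(9\eta).$$

Then (3.5) gives $\|s-a\|\le16D_\tau(9\eta)$, and hence $\|t\|\le17D_\tau(9\eta)$.

We claim that

$$\sum_{i\in S_j\setminus S_{j+1}}Q_f(|t_i|)\le875\,\eta\,m_j. \tag{3.8}$$

This is trivial if $\eta\ge1/25$. Otherwise let $h$ be the minimum of $D_\tau(9\eta)$ over the grid points of $[12\eta,1-12\eta]$. Then $\|t\|\le17h$, and $h>0$ because the errors have a density.

We have $Q_f(h/2)\le25\eta$. If not, $q$ would vary by at most $h/2$ on a subinterval of $(0,1)$ of length greater than $25\eta$. That subinterval would contain $[\tau-12\eta,\tau+12\eta]$ for some grid point $\tau$, contradicting the definition of $h$. Subadditivity now gives

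$$Q_f(|t_i|)\le25\eta\,(1+2|t_i|/h),$$

and (3.8) follows from (3.1).

Summing (3.8) over $j$ gives $\sum_iQ_f(|t_i|)\le875\gamma n\sum_j(3/4)^j$. Now apply (3.3). □

**PROOF OF THEOREM 2.** Let $S$ be uniform of size $m$. For $t\in V$ and $u>0$, the set $\{i:Q_f(|t_i|)>u\}$ is the disjoint union of $\{t_i\ge a\}$ and $\{-t_i\ge a\}$ for some $a>0$. Integration over $u\in(0,1)$ gives

$$\sup_{t\in V}\Big|\frac1m\sum_{i\in S}Q_f(|t_i|)-\frac1n\sum_{i=1}^nQ_f(|t_i|)\Big|\le2\Delta(P_S,\bar P).$$

Apply Proposition 2 conditionally on $S$, and then (2.10) and (2.7). We obtain

$$\mathbb E\,L_f(\hat\nu^S-\mu)\le C(d\log(2d)/m)^{1/2}.$$

Since $Q_g\le Q_f+\frac12\|f-g\|_1$, Proposition 1 applies with $\nu=\mu$, $e=\|f-g\|_1$ and $A=e/2$. This gives the risk bound.

Minimizing $J_{j,\tau}$ and finding a point of $\mathcal K(\delta)$ are linear programs of polynomial size, and polynomially many of them are solved. The last step is the algorithm in Section 3 of Birgé (1997), which pools adjacent violators and then bisects between two consecutive residuals. Within such an interval only the chords ending at the trial mode move. The criterion is therefore Lipschitz, with constant the inverse of the smallest spacing, and polynomially many bisections suffice. □

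**PROOF OF LEMMA 3.** Put $\lambda=32d/m$. For given weights, let $r$ be the rank of $\{x_i:w_i>0\}$. Then

$$\sum_iH_{ii}=r,\qquad H_{ii}=\sup_\beta\frac{(w_ix_i^\top\beta)^2}{\sum_k(w_kx_k^\top\beta)^2},$$

with $0/0=0$. Start with all weights equal to $1$, and repeat the following.

(a) If, for some $\theta<1$, the set $T=\{i:0<w_i\le\theta\}$ is nonempty and setting its weights to zero lowers $r$ by at least $\lambda|T|/8$, do so.

(b) Otherwise, halve a weight $w_i$ with $H_{ii}>\lambda$. Stop if there is none.

Halving $w_i$ divides $H_{ii}$ by at most $4$, and lowering other weights does not decrease $H_{ii}$. Thus $H_{ii}>\lambda/4$ whenever $0<w_i<1$. There are at most $4r/\lambda$ such indices and at most $8(d-r)/\lambda$ zero weights. Their total number is at most $8d/\lambda=m/4$.

It remains to bound the number of steps. Let $\Lambda=\sum|x_i|^2$, and let $\rho$ be the smallest nonzero eigenvalue of any matrix $\sum_{i\in P}x_ix_i^\top$, $P\subset\{1,\dots,m\}$. Suppose that two consecutive values $\theta<\theta'$ of the positive weights satisfy $(\theta'/\theta)^2\ge m\Lambda/\rho$. With $\Sigma=\sum_{w_i\ge\theta'}w_i^2x_ix_i^\top$, we have

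$$\sum_{w_i\ge\theta'}H_{ii}\ge\operatorname{tr}\big[\Sigma(\Sigma+\theta^2\Lambda\,\mathrm{Id})^{-1}\big]\ge\operatorname{rank}\Sigma-d/m.$$

Hence $\lambda|T|/4\le r-\operatorname{rank}\Sigma+\lambda/32$, and step (a) applies.

The largest weight is always $1$. Before each halving, all positive weights are therefore at least $(m\Lambda/\rho)^{-m/2}$, so the procedure stops after $O(m^2\log(2m\Lambda/\rho))$ steps. Rational vectors can be scaled by a common factor to become integer vectors. The product of the nonzero eigenvalues of each matrix above is then a positive integer, so $\rho\ge\Lambda^{1-d}$. The number of steps is thus polynomial. □

## 4. Lower bounds

Consider the layout of Neyman and Scott (1948). There are $d$ groups of $k$ observations, $n=dk$, and $\mu$ is constant on each group. The errors are i.i.d. Estimators may be randomized.

**THEOREM 3.** (i) *Let the error density be known and equal to $2\sin^2(\pi y)\mathbf 1_{[0,1]}(y)$. All estimators $\check f_1,\dots,\check f_n$ satisfy*

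$$\sup_\mu\mathbb E\Big[\frac1n\sum_i\|\check f_i-f_i\|_1\Big]\ge c\,(d/n)^{1/2}.$$

(ii) *There is a universal constant $K\ge3$ with the following property. Put $\ell=\log(Kd)$ and assume that $k\ge\ell$. There are two unimodal densities $f_+,f_-\le2\varphi$ such that every estimator $\check f$ satisfies*

$$\max_{f\in\{f_+,f_-\}}\ \sup_{\|\mu\|_\infty\le2(\ell/k)^{1/2}}\mathbb E\operatorname{dist}(\check f,f)\ge c\Big(\frac d{n\ell}\Big)^{1/2}.$$

By (2.1), the densities in this theorem have $R_n(f)\le Cn^{-1/3}$. When $d/(n^{1/3}\log n)\to\infty$ and $k\ge\ell$, part (ii) shows that even the rate of the oracle is out of reach.

**COROLLARY 2.** *Fix $H\ge3$. In the one-way layout, with the error density ranging over the unimodal densities on $[0,1]$ bounded by $H$, the minimax average $\mathbb L^1$-risk is of exact order $n^{-1/3}+(d/n)^{1/2}$, with constants depending only on $H$.*

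**PROOF.** The upper bound follows from Theorem 1 and (2.1). The lower bound of order $n^{-1/3}$ already holds for $\mu=0$ and decreasing densities [Birgé (1987)]. The other term comes from part (i). □

**COROLLARY 3.** *In the setting of Corollary 1 with $H\ge1$, there is a sequence of designs with $n\to\infty$ along which the minimax value of $\mathbb E\operatorname{dist}(\check f,f)$, over unimodal $f\le2\varphi$, is at least $c(\alpha,p)\,n^{-\alpha/(2\alpha+p)}/\log n$. This is of larger order than $n^{-1/3}$ when $\alpha<p$.*

**PROOF.** Take a regular grid of $d$ points, each repeated $k=\lceil C(\alpha,p)\,d^{2\alpha/p}\ell\rceil$ times. If the constant is large enough, any values on the grid bounded by $2(\ell/k)^{1/2}$ can be interpolated in the unit Hölder ball by disjoint bumps. Apply part (ii), noting that $d\le n^{p/(2\alpha+p)}$. □

**PROOF OF THEOREM 3.** (i) Let the group means be independent and equal to $0$ or $h=ck^{-1/2}$ with probability $1/2$ each. Since $\sqrt f$ is Lipschitz and compactly supported, the squared Hellinger distance between $f$ and $f(\cdot-h)$ is at most $Ch^2$. For small $c$, the two laws of a group are therefore within $1/2$ in total variation. By (2.5), $\|f-f(\cdot-h)\|_1\ge2h$. The Bayes risk for each $f_i$ is thus at least $h/2$.

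(ii) As in lower bounds for deconvolution [Carroll and Hall (1988)], we use an oscillation that the unknown translations conceal. Put $\omega=2(k\ell)^{1/2}$ and

$$f_\pm(y)=\varphi(y)[1\pm\psi(y)],\qquad\psi(y)=\frac{\sin^2y\,\sin\omega y}{4\omega}.$$

By the choice of $K$, we may assume that $\omega$ exceeds any given constant. Since $\psi$ is odd and $|\psi|\le1/8$, these are densities bounded by $2\varphi$. Since $|\psi'(y)|\le|y|/2$, their derivatives have the sign of $-y$, so they are unimodal.

*Separation.* Integration by parts shows that both distribution functions are uniformly within $C\omega^{-2}$ of the standard normal one. For $|b|\ge1/\omega$, comparing the masses of $(-\infty,0]$ gives $\|f_+-f_-(\cdot-b)\|_1\ge c/\omega$.

For $|b|<1/\omega$, put $\xi=\int\varphi(y)\psi(y)\sin\omega y\,dy$, which is at least $c/\omega$. Then

$$\int[f_+(y)-f_-(y-b)]\sin\omega y\,dy=\xi(1+\cos\omega b)-e^{-\omega^2/2}\sin\omega b\ge c/\omega .$$

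Hence

$$\operatorname{dist}(f_+,f_-)\ge c/\omega. \tag{4.1}$$

*Comparison of the mixtures.* Give the group means independent $N(0,1/k)$ laws, with density $\varphi_k$. Let $p_\pm$ be the resulting densities of one group on $\mathbb R^k$. Define

$$\Psi(y,a,\theta)=\varphi_k(a)\prod_{i=1}^k\varphi(y_i-a)\Big[1+\frac{\sin^2(y_i-a)\sin(\omega y_i-\theta)}{4\omega}\Big].$$

Then $p_+(y)=\int\Psi(y,a,\omega a)\,da$ and $p_-(y)=\int\Psi(y,a,\omega a+\pi)\,da$. Expanding $\Psi=\sum_{|r|\le k}\Psi_r(y,a)e^{\mathrm ir\theta}$, we get

$$p_+(y)-p_-(y)=2\sum_{r\ \mathrm{odd}}\int\Psi_r(y,a)e^{\mathrm ir\omega a}\,da .$$

Each $\Psi_r$ is entire in $a$, with Gaussian decay in horizontal strips. Move the line of integration to $a+\mathrm i\zeta\operatorname{sign}r$, where $\zeta=(\ell/k)^{1/2}\le1$. The exponential then has modulus $e^{-2\ell|r|}$. The moduli of the Gaussian factors are multiplied in total by $e^{k\zeta^2}=e^\ell$.

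Bound $|\Psi_r|$ by the average of $|\Psi|$ over $\theta$, and integrate over $y$ first. Each coordinate contributes a factor $\mathbb E|1+W|$, where

$$W=\frac{\sin^2(X\mp\mathrm i\zeta)\,\sin(\omega X+\omega a-\theta)}{4\omega},\qquad X\sim N(0,1).$$

We have $|W|\le1/\omega$. An integration by parts gives $|\mathbb EW|\le C/\omega^2$, uniformly in $a$ and $\theta$. Since $|1+W|\le1+\operatorname{Re}W+|W|^2/2$,

$$(\mathbb E|1+W|)^k\le\exp(Ck/\omega^2)\le C.$$

It follows that

$$\|p_+-p_-\|_1\le Ce^\ell\sum_{r\ \mathrm{odd}}e^{-2\ell|r|}\le\frac C{Kd},$$

with $C$ independent of $K$. For large $K$, the two laws of all $d$ groups are within $1/4$ in total variation.

The prior probability that $\|\mu\|_\infty>2(\ell/k)^{1/2}$ is at most $2de^{-2\ell}\le1/8$. After conditioning the prior on the complementary event, the two mixtures are within $1/2$ in total variation. The triangle inequality for $\operatorname{dist}$ shows that the average of the two risks is at least $\operatorname{dist}(f_+,f_-)/4$. The result follows from (4.1). □
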